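# How far can control variates improve the *Tug-of-War* sketch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $k$ counters, the Tug-of-War sketch estimates the second frequency moment of a stream over $[n]$ with variance at most $2F_2^2/k$. Pratap, Verma and Kulkarni lowered this variance with a control variate, and asked whether a better one exists. We show that in the worst case the constant $2$ cannot be improved, even given the output of an *arbitrary deterministic streaming algorithm* with $o(n/k)$ bits of memory. The bound holds for every integer linear sketch and every decoder, on insertion-only streams of polynomial length. We also find the optimal leading constant for streams of prescribed dispersion, and for inner products of streams with known norms. Their $F_2$ estimator can lose an unbounded factor, whereas their inner product estimator is optimal for equal norms. The main tool is a structure theorem: every small deterministic streaming algorithm confuses all the frequency vectors in a high-dimensional lattice simplex.

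## 1 Introduction

A stream of $m$ items from $[n]$ defines a frequency vector $\mathbf f\in\mathbb Z_{\ge0}^n$ with moments $F_p=\sum_i f_i^p$. Thus $F_1=m$, and $F_0$ is the number of distinct items. Two basic tasks are to estimate $F_2$, and to estimate the inner product $\langle\mathbf f,\mathbf g\rangle$ with a second stream, whose second moment we denote by $G_2$. The Tug-of-War sketch [AMS] does both by storing $\langle h,\mathbf f\rangle$ for $k$ random sign vectors $h$.

Pratap, Verma and Kulkarni [PVK] observed that the decoder has more than these counters. It knows the hash functions, and it knows $F_1$ exactly. They turned this knowledge into a variance reduction, and left open how far a better control variate could go.

There are many candidates. Besides $F_1$, one could keep exact counts of groups of items, a Misra–Gries table of heavy hitters, or a quantile summary. In this work we bound the value of all such side information at once.

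### 1.1 Our approach – giving the decoder a deterministic summary for free

An *$S$-bit summary* is the final memory state of a deterministic streaming algorithm whose number of passes times its memory in bits is at most $S$. The algorithm may know $n$, $m$ and its position in the stream.

A *$(k,M,S)$-estimator* consists of:

- an $S$-bit summary;
- a random matrix $A\in\{-M,\dots,M\}^{k\times n}$, with any distribution independent of the stream;
- a decoder, which is any randomized function of $A$, $A\mathbf f$ and the summary.

For inner products, the same matrix and summary algorithm are applied to both streams. Tug-of-War has $M=1$. Any control variate computed from the hash functions, the counters and the summary fits this model.

Our lower bound has three steps. We first find a lattice simplex of frequency vectors that the summary cannot tell apart. On this simplex we replace the integer sketch by a real one with only $(1+\delta)k$ rows. Finally, we construct nonnegative inputs about which no real sketch learns noticeably more than it would about Gaussian inputs.

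### 1.2 Our results

Throughout, $n,k,M,S$ are positive integers and $\eta\in(0,1)$.

**Theorem 1.** *For every $\eta$ there is a $C$ such that, whenever $CkS\le n$, the following holds for some length $m\le(nM)^C$. Every $(k,M,S)$-estimator $\hat F$ has a stream of length $m$ on which*
$$\mathbb E(\hat F-F_2)^2\ge(1-\eta)\frac{2F_2^2}{k+2}.$$
*If $\hat F$ is unbiased, then $k+2$ can be replaced by $k$.*

The control variate of [PVK] helps most when the frequencies are nearly equal. To measure this, define the centered moment $V$ and the *dispersion* $\kappa$ by
$$V=F_2-F_1^2/n,\qquad \kappa=nV/F_1^2 .$$

**Theorem 2.** *For every $\eta$ and $0<\kappa_0<\kappa_1$ there is a $C$ such that, whenever $CkS\le n$, the following holds for some $m\le(nM)^C$. Every $(k,M,S)$-estimator $\hat F$ has a stream of length $m$, with $F_0=n$ and $\kappa\in[\kappa_0,\kappa_1]$, on which*
$$\mathbb E(\hat F-F_2)^2\ge(1-\eta)\frac{2V^2}{k+2+8\pi^2/\ln^2(\kappa_1/\kappa_0)}.$$

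**Theorem 3.** *For every $\eta$ and $\rho\in[0,1)$ there is a $C$ such that, whenever $k\ge C$ and $CkS\le n$, the following holds for some $m\le(nM)^C$. For every $S$-bit summary there is a number $\Phi>0$ such that every $(k,M,S)$-estimator $\hat P$ using this summary has two streams of length $m$ with*
$$F_2,G_2\in(1\pm\eta/\sqrt k)\,\Phi,\qquad \langle\mathbf f,\mathbf g\rangle\in(\rho\pm\eta)\,\Phi,\tag{1}$$
*on which*
$$\mathbb E\big(\hat P-\langle\mathbf f,\mathbf g\rangle\big)^2\ge(1-\eta)\frac{(1-\rho^2)^2}{1+\rho^2}\cdot\frac{\Phi^2}{k}.$$
*The sketch and the decoder may depend on $\Phi$ and $\rho$.*

#### 1.2.1 Comment on tightness

Section 4 gives estimators that attain the leading constants of all three theorems, with no summary beyond $F_1$. Theorem 1 is sharp for each $k$, including $k=1$. Theorems 2 and 3 are sharp as $k\to\infty$.

These are worst-case statements over the stated classes of streams. They do not exclude gains on other classes, such as streams dominated by a few heavy items.

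#### 1.2.2 Comment on the hypotheses

For fixed $k$ and polynomial $M$, the summary may have $\Omega(n)$ bits, while $O(n\log n)$ bits suffice to store $\mathbf f$. The summary cannot be allowed to read $A$, since it could then keep further random counters. Finally, $m$ cannot be small compared with $M$, since the single row $h+(2m+1)h'$ encodes two Tug-of-War counters.

**Known lower bounds and related techniques.** Deterministic approximation of $F_2$ needs linear space [AMS]; see [CK] for a multi-player fooling-set approach. The randomized space complexity is known up to constant factors [BZ]; see [SWZ] for high success probabilities. Neither kind of bound applies here, because our estimators are randomized and may have far more memory than Tug-of-War needs.

Sharp constants are known for Johnson–Lindenstrauss maps on signed real vectors [BGK]. The constant in Theorem 3 is the asymptotic variance of maximum likelihood for Gaussian projections [LHC], and optimal control variates attain it [K+]. Those results concern a fixed distribution of sketches. Reductions from streaming algorithms to linear sketches [Gan, LNW] use deletions. We know of no earlier lower bound for a sketch assisted by an arbitrary deterministic summary.

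Gribelyuk et al. [GLWYZ] pass from integer to real sketches at the cost of a factor $4$ in the number of rows. Lemma 9 uses their idea of spanning most of the kernel by short integer vectors, with a count that gives $1+\delta$. We also borrow dissociated sets [TV], the splitting of columns by their norms [ANPW], Stein-kernel formulas for scores [NPS], and the van Trees argument [GL].

**Organization of the paper.** Section 2 collects known facts. Section 3 proves the lower bounds, with one computation deferred to the Appendix. Section 4 gives the matching estimators, and Section 5 lists open questions.

## 2 Background

| Notation | Meaning |
|---|---|
| $\mathbf 1$, $\mathbf J$ | all-ones vector, all-ones matrix |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, Frobenius norm of a matrix |
| $\circ$, $\lfloor\cdot\rfloor$ | entrywise product, entrywise floor |
| $\bar{\mathbf f}$ | $\frac{\sqrt n}{m}\big(\mathbf f-\frac mn\mathbf 1\big)$ |

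For streams of length $m$ we have $\kappa=\|\bar{\mathbf f}\|^2$ and $\langle\mathbf f,\mathbf g\rangle=(1+\langle\bar{\mathbf f},\bar{\mathbf g}\rangle)\,m^2/n$.

**Lemma 4** (Marton [Mar]). *Let $\mu$ be a product distribution on $[n]^s$, and let $\nu$ be any distribution on $[n]^s$. They have a coupling with expected Hamming distance at most $\sqrt{s\,\mathrm{KL}(\nu\|\mu)/2}$.*

**Lemma 5** (Steinitz lemma [GS]). *Consider finitely many vectors that sum to zero and lie in the unit ball of a $t$-dimensional normed space. They can be ordered so that every partial sum has norm at most $t$.*

**Fact 6.**

(a) Let $G\sim\mathrm{Gamma}(a,1)$ with $a\le1$, and put $X=(G-a)/\sqrt a$. Then $X\ge-\sqrt a$, $\mathbb EX=0$, $\mathbb EX^2=1$ and $\mathbb EX^4\le9/a$. If $\varphi$ is smooth and $\varphi,\varphi'$ have polynomial growth, integration by parts gives
$$\mathbb E[(1+X/\sqrt a)\varphi'(X)]=\mathbb E[X\varphi(X)].$$

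(b) The *sine density* on $[u,u+l]$ is $p(t)=\frac2l\sin^2\frac{\pi(t-u)}l$. It vanishes at both ends, and $p'/p$ has mean $0$ and variance $4\pi^2/l^2$. Consequently, shifting a vector of independent such variables by $e$ changes its law by at most $\pi\|e\|/l$ in total variation.

(c) If $h$ is a vector of 4-wise independent uniform signs and $B$ is symmetric, then $h^TBh$ has mean $\operatorname{tr}B$ and variance $2\sum_{i\ne j}B_{ij}^2\le2\|B\|^2$.

## 3 Analysis

### 3.1 A lattice simplex on which the summary is blind

In this subsection all implied constants are absolute. Put
$$s=8S,\qquad R=\lfloor n/s\rfloor .$$

**Theorem 7.** *There is an absolute integer constant $C_0\ge16$ with the following property. Let $n\ge C_0S$, let $N$ be a positive integer, and let $m=sN(n^{14}+9n^8)$. For every $S$-bit summary there are*

- *a state $\omega$ and a vector $b\in\mathbb Z^n$,*
- *a matrix $U\in\mathbb Z^{n\times R}$ with entries bounded by $n^{15}$,*
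- *a matrix $\Xi\in\mathbb R^{n\times R}$ and a number $Q\in[N/(C_0R),\,3N/R]$,*

*such that the following hold.*

*(i) For every $z\in\mathbb Z_{\ge0}^R$ with $\|z\|_1\le N/2$, the vector $\mathbf f=b+Uz$ is the frequency vector of a stream of length $m$ with summary $\omega$ and $F_0=n$. Moreover $\|\bar{\mathbf f}-\Xi z/Q\|\le n^{-4}$.*

*(ii) The matrix $K=\Xi^T\Xi$ satisfies $\operatorname{tr}K=1$ and $\|K\|^2+\|K\mathbf 1\|^2\le C_0/R$.*

Part (ii) says that the $R$ edges at $b$ behave like orthogonal vectors of equal length.

Cut the stream into $T=m/s$ blocks of length $s$. For a block $\sigma\in[n]^s$, let $x(\sigma)$ be its frequency vector, and let $y(\sigma)=x(\sigma)-\frac sn\mathbf 1$. We first find interchangeable blocks at each position.

**Lemma 8.** *There are blocks $\sigma_{j,r}$, for $j\in[T]$ and $0\le r\le R$, such that all the streams $\sigma_{1,r_1}\cdots\sigma_{T,r_T}$ have the same summary. Further, put $\xi_r=\frac1T\sum_jy(\sigma_{j,r})$, and let $\Gamma$ be the Gram matrix of $\xi_1,\dots,\xi_R$. Then*
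$$\|\xi_0\|^2\le10s/T,\qquad \operatorname{tr}\Gamma\ge Rs/8,\qquad\|\Gamma\|^2+\|\Gamma\mathbf 1\|^2=O(Rs^2).$$

*Proof.* Record the memory state at the end of each block in each pass. There are at most $2^{ST}$ records, and each determines the summary. The streams with a given record form a product set $\Omega=\Omega_1\times\dots\times\Omega_T$.

Let $\mu$ be uniform on $[n]^s$. Under $\mu$, the vector $y$ is a sum of $s$ independent centered vectors of norm at most $1$. Its covariance is $\frac sn(I-\mathbf J/n)$. Hence, for an independent copy $y'$,
$$\mathbb E\|y\|^2\le s,\qquad\mathbb E\|y\|^4\le3s^2,\qquad\mathbb E\langle y,y'\rangle^2\le s^2/n.$$

Draw $\sigma_{1,0},\dots,\sigma_{T,0}$ independently from $\mu$. Let $\Omega$ be the product set containing this stream, and let $\nu_j$ be uniform on $\Omega_j$. Given $\Omega$, the blocks are independent with laws $\nu_j$. Each of the following five bounds fails with probability at most $1/10$:
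$$\sum_j\mathrm{KL}(\nu_j\|\mu)\le ST,\qquad \|\xi_0\|^2\le\frac{10s}T,\qquad\Big\|\frac1T\sum_j\mathbb E_{\nu_j}y\Big\|^2\le\frac{10s}T,$$
$$\frac1T\sum_j\mathbb E_{\nu_j}\|y\|^4\le30s^2,\qquad\frac1{T^2}\sum_{j\ne j'}\mathbb E_{\nu_j\otimes\nu_{j'}}\langle y,y'\rangle^2\le\frac{10s^2}n .$$
Indeed, the first sum equals $\ln(1/\mu^{\otimes T}(\Omega))$, so it exceeds $ST$ with probability at most $(2/e)^{ST}$. The other four follow from Markov's inequality, together with Jensen's inequality for the third. Fix an outcome satisfying all five.

Now draw a single block $\sigma^*\sim\mu$. For each $j$, draw $\sigma_j\sim\nu_j$ coupled to $\sigma^*$ as in Lemma 4. Put $\xi=\frac1T\sum_jy(\sigma_j)$.

Averaged over $j$, the expected Hamming distance between $\sigma_j$ and $\sigma^*$ is at most $\sqrt{sS/2}=s/4$. The inner product $\langle x(\sigma_j),x(\sigma^*)\rangle$ is at least the number of places where these blocks agree. Therefore
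$$\mathbb E\langle\xi,y(\sigma^*)\rangle\ge\tfrac34s-s^2/n\ge s/2 ,$$
and Cauchy–Schwarz gives $\mathbb E\|\xi\|^2\ge s/4$. For an independent copy $\xi'$, the bounds above and convexity give
$$\mathbb E\|\xi\|^4\le30s^2,\qquad\|\mathbb E\xi\|^2\le\frac{10s}T,\qquad\mathbb E\langle\xi,\xi'\rangle^2\le\frac{10s^2}n+\frac{30s^2}T .$$

For $r=1,\dots,R$, let $(\sigma_{j,r})_j$ be independent copies of $(\sigma_j)_j$. Every $\sigma_{j,r}$ lies in $\Omega_j$, which gives the claim about the summary. Since $R$ is large, Chebyshev's inequality gives $\operatorname{tr}\Gamma\ge Rs/8$ with probability at least $2/3$. Also,
$$\mathbb E\|\Gamma\|^2\le R\,\mathbb E\|\xi\|^4+R^2\,\mathbb E\langle\xi,\xi'\rangle^2=O(Rs^2),$$
$$\mathbb E\|\Gamma\mathbf 1\|^2\le2R\Big(\mathbb E\|\xi\|^4+R\,\mathbb E\langle\xi,\xi'\rangle^2+R^2\,\|\mathbb E\xi\|^2\,\mathbb E\|\xi\|^2\Big)=O(Rs^2).$$
Markov's inequality completes the proof. ∎

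Option $r$ adds a different vector at each position, and an exact linear sketch could exploit these differences. The next argument removes them.

*Proof of Theorem 7.* Let $w_{j,r}=x(\sigma_{j,r})-x(\sigma_{j,0})$. This vector has entries in $[-s,s]$ and norm at most $2s$.

*Step 1: switches.* A *family* is a set of pairs $(j,r_j)$, with distinct positions $j$, whose vectors $w_{j,r_j}$ have pairwise distinct subset sums. Since $2^{n^2}>(2n^3+1)^n$, a family has fewer than $n^2$ members.

Extract $8n^6N+1$ families in turn, each maximal among the positions not yet used. If position $j$ is still unused after a family has been extracted, maximality shows that every $w_{j,r}$ is a difference of two subset sums of that family.

Let $\mathcal B$ be the set of vectors of the last family. For any $v\in\pm\mathcal B$, each earlier family can serve as a *switch* for $v$. That is, its positions have two settings of their options, "off" and "on", whose frequency vectors differ by exactly $v$.

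*Step 2: groups.* The families use at most $9n^8N$ positions. Choose $n^{14}N$ unused *working* positions. For each of them write
$$w_{j,r}=\sum_{v\in\mathcal B}c_{j,r,v}\,v,\qquad c_{j,r,v}\in\{-1,0,1\}.$$
The arrays $c_j=(c_{j,r,v})_{r,v}$ have dimension at most $n^3$. Let $\bar c$ be their average.

Order the vectors $c_j-\bar c$ by Lemma 5 in the maximum norm, and cut the ordering into $N$ consecutive groups of size $n^{14}$. In each group, $\sum_jc_j$ is entrywise within $4n^3$ of $n^{14}\bar c$.

Let $u_{l,r}$ be the sum of $w_{j,r}$ over group $l$, and put $u_r=u_{1,r}$. Then $u_r-u_{l,r}$ is a sum of at most $8n^5$ vectors from $\pm\mathcal B$. Reserve a separate switch for each of these vectors, for every pair $(l,r)$. This needs at most $8n^6N$ switches.

*Step 3: the simplex.* Set all reserved switches to off and all other positions to option $0$. Let $b$ be the resulting frequency vector.

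Changing group $l$ to option $r$, and turning on the switches of $(l,r)$, adds exactly $u_r$. Different groups can be changed independently, and by Lemma 8 the summary stays the same. So with $U=(u_1,\dots,u_R)$, we realize $b+Uz$ for every $z\in\mathbb Z^R_{\ge0}$ with $\|z\|_1\le N$. The entries of $U$ are bounded by $sn^{14}\le n^{15}$.

*Step 4: geometry.* Only $9n^8N$ positions are not working. Together with Step 2, this shows that both $b-\sum_{j\le T}x(\sigma_{j,0})$ and $Nu_r-\sum_{j\le T}w_{j,r}$ have norm $O(sn^8N)$. Using the bound on $\xi_0$, we obtain
$$\frac{b+Uz}T=\Big(1-\frac{\|z\|_1}N\Big)\frac sn\mathbf 1+\sum_{r=1}^R\frac{z_r}N\Big(\frac sn\mathbf 1+\xi_r\Big)+O(sn^{-6}),$$
with the error measured in Euclidean norm. Each vector $\frac sn\mathbf 1+\xi_r$ is nonnegative. Hence all frequencies are positive when $\|z\|_1\le N/2$.

Put
$$\Xi=\frac{(\xi_1,\dots,\xi_R)}{\sqrt{\operatorname{tr}\Gamma}},\qquad Q=\frac{sN}{\sqrt{n\operatorname{tr}\Gamma}}.$$
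Then $\|\bar{\mathbf f}-\Xi z/Q\|=O(n^{-11/2})$, which proves (i). Part (ii) follows from Lemma 8. The range of $Q$ follows from $Rs\le n\le2Rs$ and $Rs/8\le\operatorname{tr}\Gamma\le\sqrt R\,\|\Gamma\|=O(Rs)$. ∎

### 3.2 From integer sketches to real sketches

**Lemma 9.** *Let $B\in\mathbb Z^{k\times R}$ have entries bounded by $M'\ge1$. Let $\delta>0$, and let $H\ge(RM')^{1/\delta}$ be an integer. There are a real matrix $A'$ with $k'\le(1+\delta)k$ orthonormal rows and a random vector $e$ with $\|e\|\le R^2H$ such that, for $y\in\mathbb R^R$, the law of $B\lfloor y+e\rfloor$ depends only on $A'y$.*

*Proof.* Let $\mathcal K$ be the real span of the integer vectors in $\ker B$ whose entries are bounded by $H$. Let $k'$ be its codimension, and let the rows of $A'$ be an orthonormal basis of $\mathcal K^\perp$.

Choose $k'$ coordinates whose unit vectors span a complement of $\mathcal K$. Then $B$ is injective on the box $\{0,\dots,H\}^{k'}$ in these coordinates, because the difference of two colliding points would lie in $\mathcal K$. Counting images gives
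$$(H+1)^{k'}\le(RM'H+1)^k\le(H+1)^{(1+\delta)k}.$$

Choose a basis $(w_i)$ of $\mathcal K$ among the short integer vectors. Let $e=\sum_it_iw_i$, with the $t_i$ independent and uniform in $[0,1)$. The map $y\mapsto B\lfloor y\rfloor$ is periodic under the lattice generated by the $w_i$, and $e$ is uniform on $\mathcal K$ modulo this lattice. So translating $y$ by a vector of $\mathcal K$ does not change the law of $B\lfloor y+e\rfloor$. ∎

### 3.3 The hard distribution

We treat $d\in\{1,2\}$ streams together. Fix $\beta\in(0,1/18]$ and $\delta\in(0,1)$. Fix also a smooth family of $q\times d$ matrices $D(\theta)$, for $\theta$ in a compact interval $\mathcal I_0$. We require that $D$ has nonnegative entries and rank $d$, and that $D'=\Lambda D$ for a continuous diagonal matrix $\Lambda(\theta)$. Put
$$\Sigma=D^TD,\qquad\iota(\theta)=\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\Sigma')^2\big].$$
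Thus $\iota$ is the Fisher information of one sample from $\mathcal N(0,\Sigma(\theta))$. From now on, implied constants may depend on $D,\beta,\delta$ and the fixed parameters of the theorems, but never on $n,k,M,S$.

Let $X\in\mathbb R^{R\times q}$ have independent entries as in Fact 6(a), with shape $a$. Independently, let $\zeta\in\mathbb R^{R\times d}$ have independent entries with the sine density on $[\beta,2\beta]$. Define
$$Z_\theta=XD(\theta)+\zeta .$$
The next lemma says that, for a suitably random shape $a$, no sketch extracts much more than the Gaussian amount of information per row. Its proof is in the Appendix.

**Lemma 10.** *There is a finite set $\mathcal A\subset(0,1]$, depending only on $D,\beta,\delta$, such that $Z_\theta\ge0$ for all $a\in\mathcal A$ and the following holds. For every $R$ and every $A'$ with $k'$ orthonormal rows, there are mean-zero random variables $\mathcal S_{a,\theta}$ with*
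$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbb E\,\mathcal S_{a,\theta}^2\le k'(\iota(\theta)+\delta).$$
*For each $a$ and each bounded measurable $\varphi$, the map $\theta\mapsto\mathbb E\varphi(A'Z_\theta)$ is absolutely continuous, with derivative $\mathbb E[\varphi(A'Z_\theta)\mathcal S_{a,\theta}]$.*

Given a summary, apply Theorem 7 with
$$H=\lceil(n^{17}M)^{1/\delta}\rceil,\qquad N=C_0n^6H .$$
Then $Q\ge n^5H$. The length $m\le(nM)^{O(1)}$ does not depend on the summary.

For an interval $\mathcal I\subseteq\mathcal I_0$, draw $\theta$ from the sine density on $\mathcal I$, and draw $a$ uniformly from $\mathcal A$. Each column $Z^c$ of $Z_\theta$ defines an input
$$\mathbf f^c=b+U\lfloor QZ^c\rfloor .$$
Let $\mathcal V$ be the event that all the vectors $\lfloor QZ^c\rfloor$ have $\ell_1$ norm at most $N/2$. On $\mathcal V$, the inputs come from genuine streams with summary $\omega$. Finally, define the $d\times d$ matrix
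$$\Delta=\operatorname{Var}(\zeta_{11})\,I+(3\beta/2)^2(\mathbf 1^TK\mathbf 1)\,\mathbf J .$$
Its entries lie in $[0,C_0\beta^2]$, because $\mathbf 1^TK\mathbf 1\le\sqrt R\,\|K\mathbf 1\|\le\sqrt{C_0}$.

**Lemma 11.** *(a) $\Pr[\mathcal V]=1-O(1/R)$. The Gram matrix $\bar\Gamma$ of the vectors $\bar{\mathbf f}^c$ satisfies*
$$\mathbb E\big[1_{\mathcal V}\|\bar\Gamma-\Sigma(\theta)-\Delta\|^2\big]=O(1/R).$$

*(b) Let $\gamma\in\{0,1\}$, and let $\psi$ satisfy $\psi'(\theta)=e^{\gamma\theta}$. Let $Y$ be a randomized function of $A$ and the sketches $A\mathbf f^c$, and put $\mathcal E=e^{-\gamma\theta}(Y-\psi(\theta))$. Suppose $|\mathcal E|\le E_0$ for every possible output $Y$ and every $\theta\in\mathcal I$. Then*
$$\mathbb E\,\mathcal E^2\ge\Big[(1+\delta)\big(\max_{\mathcal I}\iota+\delta\big)k+\gamma+\frac{4\pi^2}{|\mathcal I|^2}\Big]^{-1}-O(E_0^2/R).$$

*Proof.* (a) Condition on $a$ and $\theta$. The rows of $Z_\theta$ are independent, with covariance $\Sigma+\operatorname{Var}(\zeta_{11})I$ and fourth moments $O(1)$. Each entry has mean $3\beta/2\le1/12$. By Chebyshev's inequality, all column sums are at most $R/6$ with probability $1-O(1/R)$. Since $Q\le3N/R$, this implies $\mathcal V$.

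The matrix $Z_\theta^TKZ_\theta$ has mean $\Sigma+\Delta$. Split each of its entries into a constant, a linear part and a quadratic part in the centered rows. The last two have variances $O(\|K\mathbf 1\|^2)$ and $O(\|K\|^2)$, which are $O(1/R)$. On $\mathcal V$ we also have
$$\|\bar{\mathbf f}^c-\Xi Z^c\|\le n^{-4}+\sqrt R/Q\le2n^{-4}.$$
Since $\mathbb E\|\Xi Z^c\|^2=O(1)$, the claim follows.

(b) Fix $A$ and the coins of $Y$. Up to the known vector $Ab$, the sketches are $B\lfloor QZ^c\rfloor$, where $B=AU$ has entries bounded by $n^{16}M$.

Take $A'$ and independent copies $e^c$ from Lemma 9, and replace these sketches by $B\lfloor QZ^c+e^c\rfloor$. This amounts to an independent shift of $\zeta$ of norm at most $2n^{-3}$. By Fact 6(b), it changes $\mathbb E\,\mathcal E^2$ by $O(E_0^2/R)$.

By Lemma 9, we may next replace $Z^c$ by $A'^TA'Z^c$ without changing the joint law of $\theta$ and the sketches. After conditioning on the $e^c$, we have $Y=\varphi(A'Z_\theta)$ for a bounded function $\varphi$.

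Let $p$ be the density of $\theta$. For each $a$, the function
$$p(\theta)e^{-\gamma\theta}\big(\mathbb E\varphi(A'Z_\theta)-\psi(\theta)\big)$$
vanishes at both ends of $\mathcal I$. Integrating its derivative and using Lemma 10 gives
$$\mathbb E\big[\mathcal E\cdot(\mathcal S_{a,\theta}+p'/p-\gamma)\big]=1 .$$
The three terms in the parentheses are orthogonal. Their second moments are at most $k'(\max_{\mathcal I}\iota+\delta)$, $4\pi^2/|\mathcal I|^2$ and $\gamma$, respectively. Now apply Cauchy–Schwarz and $k'\le(1+\delta)k$. ∎

### 3.4 The limit of variance reduction for $F_2$ – Proof of Theorems 1 and 2

*Proof of Theorem 2.* Take $d=q=1$ and $D=e^{\theta/2}$, so that $\Sigma=e^\theta$ and $\iota=1/2$. For small $\delta$, let
$$\mathcal I=\mathcal I_0=[\ln\kappa_0+\delta,\ \ln\kappa_1-\delta].$$
Choose $\beta$ with $C_0\beta^2\le\kappa_0(1-e^{-\delta})/2$. Let $\mathcal G$ be the event that $\mathcal V$ holds and $e^{\theta-\delta}\le\kappa\le e^{\theta+\delta}$. By Lemma 11(a), it has probability $1-O(1/R)$. On $\mathcal G$, the stream belongs to the class in the theorem.

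Let $v$ be the maximum of $\mathbb E(\hat F-F_2)^2/V^2$ over this finite class. Run the decoder on $(A,A\mathbf f,\omega)$, extending it arbitrarily to impossible inputs. Let $Y$ be $n\hat F/m^2-1$, clipped to $[\kappa_0,\kappa_1]$. For each stream in the class, $\mathbb E(Y-\kappa)^2\le v\kappa^2$.

Take $\gamma=1$ and $\psi=e^\theta+\Delta$, so that $E_0=O(1)$. On $\mathcal G$, write $Y-\psi=(Y-\kappa)+(\kappa-\psi)$. The triangle inequality and Lemma 11(a) give
$$(\mathbb E\,\mathcal E^2)^{1/2}\le e^\delta\sqrt v+O(R^{-1/2}).$$
Comparing with Lemma 11(b),
$$e^\delta\sqrt v\ge\Big[(1+\delta)(\tfrac12+\delta)k+1+\frac{4\pi^2}{|\mathcal I|^2}\Big]^{-1/2}-O(R^{-1/2}).$$
The bracket is $O(k)$, while $R\ge n/(16S)\ge Ck/16$. Choosing $\delta$ small, and then $C$ large, proves the theorem. ∎

*Proof of Theorem 1.* We have $V/F_2=\kappa/(1+\kappa)$. The first claim therefore follows from Theorem 2, applied with $\eta/2$ and with $\kappa_0$ and $\kappa_1/\kappa_0$ large.

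Now suppose that $\hat F$ is unbiased and has variance at most $vF_2^2$ on every stream, where $v=2(1-\eta)/k$. Then $\hat F/(1+v)$ has relative mean squared error at most
$$\frac v{1+v}\le\Big(1-\frac\eta3\Big)\frac2{k+2}.$$
This contradicts the first claim with $\eta/4$ in place of $\eta$. ∎

### 3.5 The limit of variance reduction for inner products – Proof of Theorem 3

Fix a small $\delta$ and put $t=1/\delta$. Choose $\theta_0\in(0,1)$ within $\delta$ of $\rho$, and a compact interval $\mathcal I_0\subset(0,1)$ with $\theta_0$ in its interior. Take
$$D=\sqrt t\begin{pmatrix}\sqrt\theta&\sqrt\theta\\ \sqrt{1-\theta}&0\\0&\sqrt{1-\theta}\end{pmatrix},\qquad\Sigma=t\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix},\qquad\iota(\theta)=\frac{1+\theta^2}{(1-\theta^2)^2}.$$
Each row of $D$ is a scalar function times a fixed vector, so $D'=\Lambda D$ with $\Lambda$ diagonal.

Choose $\beta$ with $C_0\beta^2\le1$. Let $\mathcal I$ have center $\theta_0$ and length $1/(\delta\sqrt k)$. It lies in $\mathcal I_0$ once $k$ is large. Write $\mathbf f,\mathbf g$ for the two inputs, and define
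$$\Phi=(t+1+\Delta_{11})\frac{m^2}n,\qquad \vartheta(x)=\frac{nx/m^2-1-\Delta_{12}}t .$$

By Lemma 11(a), with probability $1-O(k/R)$ the event $\mathcal V$ holds and $\|\bar\Gamma-\Sigma-\Delta\|\le\delta/\sqrt k$. In that case $|\vartheta(\langle\mathbf f,\mathbf g\rangle)-\theta|\le\delta/\sqrt k$. Condition (1) then holds too, provided $\delta$ is small and $k$ is large.

Let $v\Phi^2$ be the largest mean squared error over pairs of streams satisfying (1). Run the decoder with both summaries equal to $\omega$, and let $Y$ be $\vartheta(\hat P)$ clipped to $\mathcal I$. Take $\gamma=0$ and $\psi(\theta)=\theta$, so that $E_0=O(k^{-1/2})$. Clipping does not increase $|Y-\theta|$, and hence
$$(\mathbb E\,\mathcal E^2)^{1/2}\le(1+2\delta)\sqrt v+\delta/\sqrt k+O(R^{-1/2}).$$
Lemma 11(b) now gives
$$(1+2\delta)\sqrt{kv}\ge\Big[(1+\delta)\big(\max_{\mathcal I}\iota+\delta\big)+4\pi^2\delta^2\Big]^{-1/2}-\delta-O\big(\sqrt{k/R}\big).$$
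Choosing $\delta$ small, and then $C$ large, yields $kv\ge(1-\eta)(1-\rho^2)^2/(1+\rho^2)$. ∎

## 4 From theory to practice – estimators that attain the bounds

The estimators in this section are elementary. Each uses $k$ independent vectors $h_1,\dots,h_k$ of 4-wise independent signs.

### 4.1 For estimating $F_2$

Subtract the mean frequency from the sketch, as bias-aware sketches do for point queries [CZ]:
$$\hat V=\frac1k\sum_{l=1}^k\Big(\langle h_l,\mathbf f\rangle-\frac{F_1}n\langle h_l,\mathbf 1\rangle\Big)^2 .$$
By Fact 6(c), $F_1^2/n+\hat V$ is unbiased with variance at most $2V^2/k$. The shrunk estimate $F_1^2/n+\frac k{k+2}\hat V$ has mean squared error at most $2V^2/(k+2)$. Since $V\le F_2$, these match Theorems 1 and 2.

The unbiased estimator uses two control variates: $\langle h,\mathbf 1\rangle^2-n$ from [PVK], and $\langle h,\mathbf f\rangle\langle h,\mathbf 1\rangle-F_1$. The first alone, with its ideal coefficient, leaves a variance per counter of
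$$2(F_2^2-F_4)-\frac{2(F_1^2-F_2)^2}{n(n-1)} .$$
(The reduction is twice the one stated in [PVK], because the ordered pair $(i,j)$ also correlates with $(j,i)$.)

For fixed $\kappa$, large $n$ and $F_4=o(F_2^2)$, this variance is asymptotic to $(1+2/\kappa)\cdot2V^2$. The loss $1+2/\kappa$ is unbounded as $\kappa\to0$. For frequencies uniform on $[1,5000]$, as in the synthetic data of [PVK], we have $\kappa\approx1/3$ and the loss is about $7$.

### 4.2 For estimating the inner product

Write $\tilde f=\langle h,\mathbf f\rangle$ and $\tilde g=\langle h,\mathbf g\rangle$. When $F_2=G_2=\Phi$ and $\langle\mathbf f,\mathbf g\rangle=\rho\Phi$, the estimator of [PVK] is
$$\tilde f\tilde g-c\,(\tilde f^2+\tilde g^2-2\Phi),\qquad c=\frac\rho{1+\rho^2}.$$
Its quadratic form in $h$ has nonzero eigenvalues $\Phi(1+\rho)(\frac12-c)$ and $-\Phi(1-\rho)(\frac12+c)$. By Fact 6(c), its variance is at most $\Phi^2(1-\rho^2)^2/(1+\rho^2)$.

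Under the weaker promise (1), this bound changes by $O(\eta)\Phi^2$, and the bias is at most $\eta\Phi/\sqrt k$. The average of $k$ copies therefore matches Theorem 3. In particular, the absence of any gain for orthogonal streams, noted in [PVK], is unavoidable near $\rho=0$.

## 5 Conclusion

Once $F_1$ has been used optimally, no deterministic summary of $o(n/k)$ bits improves the leading constant in the worst-case error of a $k$-counter linear sketch. Our proofs leave three questions open:

(a) Can the condition $kS=o(n)$ be relaxed to $k+S=o(n)$?

(b) Does Theorem 3 hold when the decoder receives the exact norms, rather than the promise (1)?

(c) Do the bounds survive $o(k)$ bits of *randomized* side information?

## References

- [AMS] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- [ANPW] A. Andoni, H. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. arXiv:1306.6295.
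- [BGK] M. Burr, S. Gao, F. Knoll. Optimal bounds for Johnson–Lindenstrauss transformations. *JMLR*, 2018.
- [BZ] M. Braverman, O. Zamir. Optimality of frequency moment estimation. arXiv:2411.02148.
- [CK] A. Chakrabarti, S. Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. *FOCS*, 2016.
- [CZ] J. Chen, Q. Zhang. Bias-aware sketches. *PVLDB*, 2017.
- [Gan] S. Ganguly. Lower bounds on frequency estimation of data streams. *CSR*, 2008.
- [GL] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- [GLWYZ] E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: optimal lower bounds and adversarial robustness. arXiv:2503.19629.
- [GS] V. Grinberg, S. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.
- [K+] K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma, B. Wong. It's all in the (exponential) family. arXiv:2601.22378.
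- [LHC] P. Li, T. Hastie, K. Church. Improving random projections using marginal information. *COLT*, 2006.
- [LNW] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- [Mar] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- [NPS] I. Nourdin, G. Peccati, Y. Swan. Entropy and the fourth moment phenomenon. *J. Funct. Anal.*, 2014.
- [PVK] R. Pratap, B. D. Verma, R. Kulkarni. Improving Tug-of-War sketch using control-variates method. arXiv:2203.02432.
- [SWZ] W. Swartworth, D. Woodruff, S. Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286.
- [TV] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

## 6 Appendix

### 6.1 Missing proof from Section 3 – Proof of Lemma 10

Choose $a_0\le1$ so that $\sqrt{a_0}$ times any column sum of $D(\theta)$ is at most $\beta$. Then $Z_\theta\ge0$ for all $a\le a_0$. Fix such an $a$, and a threshold $\lambda\in(0,1)$ to be chosen later.

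**Light and heavy coordinates.** Let $\Pi=A'^TA'$ and $\ell_i=\Pi_{ii}$, so that $\sum_i\ell_i=k'$. Call $i$ *light* if $\ell_i\le a$, and *heavy* otherwise. Let $L$ be the coordinate projection onto the light indices, and put
$$\varepsilon_a=\sum_i\min(\ell_i^2/a,\ a)=\sum_{i\text{ light}}\ell_i^2/a+a\cdot\#\{i\text{ heavy}\}.$$

Let $P$ be the spectral projection of $L\Pi L$ onto its eigenvalues that are at least $\lambda$. Then $PL=LP=P$ and $\lambda P\preceq L\Pi L$. Hence
$$\operatorname{rank}P\le k',\qquad P_{ii}\le L_{ii}\ell_i/\lambda,\qquad\|\Pi(L-P)\|^2=\operatorname{tr}[(I-P)L\Pi L]\le\lambda k'.\tag{2}$$

**A formula for the score.** Let $D^+=\Sigma^{-1}D^T$ and
$$W=D'D^+-(D'D^+)^T(I-DD^+).$$
Then $WD=D'$. The symmetric part of $W$ is $W_s=\frac12D\Sigma^{-1}\Sigma'\Sigma^{-1}D^T$, so $2\|W_s\|^2=\iota(\theta)$.

Define the $R\times q$ matrices
$$\tau=\mathbf J+X/\sqrt a,\qquad\Theta_1=\sqrt a\,(I-L)\mathbf J\Lambda,\qquad\Theta=PXW+\Theta_1 .$$
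Since $\tau\circ\Theta_1=\Theta_1+(I-L)X\Lambda$, we have $XD'=(\tau\circ\Theta)D+\Psi$, where
$$\Psi=(L-P)XD'-a^{-1/2}\big(X\circ(PXW)\big)D-\Theta_1D .\tag{3}$$

First let $\varphi$ be smooth with compact support, and put $F(Z)=\varphi(A'Z)$. Then $\nabla F=\Pi\nabla F$, so
$$\frac d{d\theta}\mathbb EF(Z_\theta)=\mathbb E\langle\nabla F\,D^T,\ \tau\circ\Theta\rangle+\mathbb E\langle\nabla F,\ \Pi\Psi\rangle .$$
Here $\nabla F\,D^T$ is the gradient in $X$, and $\nabla F$ is the gradient in $\zeta$.

Integrate the first term by parts in $X$, using Fact 6(a) and $\partial\Theta_{ic}/\partial X_{ic}=P_{ii}W_{cc}$. Integrate the second by parts in $\zeta$, on which $\Psi$ does not depend. The derivative becomes $\mathbb E[F(Z_\theta)\mathcal S_{a,\theta}]$, where
$$\mathcal S_{a,\theta}=\sum_{i\ne j}P_{ij}X_iW_sX_j^T+\sum_iP_{ii}\Big(X_iWX_i^T-\sum_c\tau_{ic}W_{cc}\Big)+\langle X,\Theta_1\rangle+\langle\chi,\Pi\Psi\rangle .\tag{4}$$
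In this formula $X_i$ is the $i$-th row of $X$, and $\chi_{ic}=-(p'/p)(\zeta_{ic})$ for the density $p$ of $\zeta_{ic}$. Each of the four terms has mean zero.

Integrated over an interval of $\theta$, the derivative formula is an identity between finite signed measures. It therefore extends to every bounded measurable $\varphi$.

**Second moments.** We bound the four terms of (4) in order.

1. The first has second moment $2\|W_s\|^2\sum_{i\ne j}P_{ij}^2\le k'\iota(\theta)$.
2. The second is a sum of independent centered variables. By Fact 6(a) and (2), its second moment is $O(\sum_iP_{ii}^2/a)=O(\varepsilon_a/\lambda^2)$.
3. The third has second moment $\|\Theta_1\|^2=O(\varepsilon_a)$.
4. The fourth has second moment $(4\pi^2/\beta^2)\,\mathbb E\|\Pi\Psi\|^2$.

The first and last terms of (3) contribute $O(\lambda k')$ and $O(\varepsilon_a)$ to $\mathbb E\|\Pi\Psi\|^2$. After applying $\Pi$, each column of the middle term is $a^{-1/2}$ times a linear combination, with bounded coefficients, of the $q^2$ vectors
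$$\sum_iP_{ii}X_{ic}X_{ic'}\,\Pi_i+\sum_{i\ne j}P_{ij}X_{ic}X_{jc'}\,\Pi_i .$$
Here $\Pi_i$ is the $i$-th column of $\Pi$, and $\|\Pi_i\|^2=\ell_i$.

The mean of the first sum has squared norm at most $\sum_iP_{ii}^2$. Its total variance is at most $(9/a)\sum_i\ell_iP_{ii}^2\le9\sum_iP_{ii}^2$, because only light indices occur.

In the second sum, two terms are uncorrelated unless they have the same set $\{i,j\}$. Its second moment is therefore at most $2\sum_{i,j}\ell_iP_{ij}^2=2\sum_i\ell_iP_{ii}$.

By (2), the middle term of (3) thus contributes $O(\varepsilon_a/\lambda^2)$. Altogether,
$$(\mathbb E\,\mathcal S_{a,\theta}^2)^{1/2}\le\sqrt{k'\iota(\theta)}+O\Big(\sqrt{\lambda k'+\varepsilon_a/\lambda^2}\Big),$$
with an implied constant that depends only on $D$ and $\beta$.

**Averaging over the shape.** Let $\mathcal A=\{a_02^{-j}:1\le j\le t\}$. Summing two geometric series gives $\sum_{a\in\mathcal A}\min(\ell^2/a,a)\le4\ell$ for every $\ell\ge0$. So the average of $\varepsilon_a$ over $\mathcal A$ is at most $4k'/t$, and
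$$\Big(\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbb E\,\mathcal S_{a,\theta}^2\Big)^{1/2}\le\sqrt{k'}\,\Big(\sqrt{\iota(\theta)}+O\big(\sqrt{\lambda+1/(\lambda^2t)}\big)\Big).$$
Since $\iota$ is bounded on $\mathcal I_0$, choosing $\lambda$ small and then $t$ large completes the proof. ∎
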